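\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\op}[1]{\textsl{#1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\bf A Time--Space Trade-off for\\ Deterministic Wait-free Hash Tables}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
We prove lower bounds for deterministic wait-free hash tables shared by $P$
processes. A table may be organized in any way, in $S$ memory cells of
unbounded size. The instructions are read, write, compare-and-swap, and atomic
increment and decrement without a return value.

Suppose there are $P^c$ possible keys, for a fixed $c>1$. If $S=O(P)$, some
insertion takes $\Omega(\sqrt{\log P/\log\log P})$ steps, in an execution where
every process inserts at most one key. Without increments and decrements, the
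bound is $\Omega(\sqrt{\log P})$. A sequential deterministic table of the same
size needs only $(\log\log P)^{1+o(1)}$ steps. For
$S\ge P\cdot2^{\sqrt{\log P\log\log P}}$, the optimal worst-case insertion time
is $\Theta(1+\log P/\log(S/P))$, and a digital search tree attains it. Finally,
for every $S$, a sufficiently large key universe forces $\Omega(\log P)$ steps,
which matches the cost of a universal construction.
\end{abstract}

\noindent{\it Keywords \& Phrases:} {\sf Hash tables, Wait-free, Lower bounds,
Time--space trade-off}

\section{Introduction}

We want to know whether a concurrent hash table can be as efficient as a
sequential one. Operations on different keys commute, so the data type itself
gives processes with different keys no reason to delay each other. Indeed, with
a separate memory cell for every possible key, an insertion is a single
compare-and-swap. Any further cost is due to the sharing of memory between
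keys. In this paper we bound that cost from below.

\subsubsection*{Lock-free and wait-free hash tables}

An object is \emph{lock-free} if some operation always completes, and
\emph{wait-free} if every operation completes in a finite number of its own
steps \cite{Her91}. Gao, Groote and Hesselink \cite{GGH} gave a lock-free hash
table that grows and shrinks. It is built from reads, writes, compare-and-swap,
test-and-set and atomic counters, and it is designed to run at sequential cost
on average. It is not wait-free, and its authors propose to handle starvation
in practice by tuning the table sizes. Other lock-free tables are given in
\cite{AOS,PH,SS}, and a wait-free one in \cite{FKR}. We ask how good a bound on
its steps a wait-free table can guarantee, and how this bound depends on the
memory available.

The corresponding sequential question was recently almost settled. For $n$ keys
from a universe of size $n^2$, in $O(n)$ words of $O(\log n)$ bits,
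Yingchareonthawornchai and Zuzic \cite{YZ} proved that deterministic constant
time is impossible. Hu, Kuszmaul, Kuszmaul and Liang \cite{HKKL} raised the
lower bound to $\Omega(\log\log n)$. They also achieved worst-case time
$(\log\log n)^{1+o(1)}$ for all polynomial universes, improving on \cite{AT}.

\subsubsection*{Results}

We consider deterministic implementations with the synchronization instructions
of \cite{GGH}. In particular, increments and decrements return no value. Let
there be $P$ processes, $U$ possible keys and $S$ cells.

For $U=P^c$ with fixed $c>1$, and $S=O(P)$, we prove that some insertion takes
$\Omega(\sqrt{\log P/\log\log P})$ steps, or $\Omega(\sqrt{\log P})$ steps in
the absence of counters. This exceeds every power of the sequential cost. It
applies to every table that fits in the first $O(n+P)$ cells as long as at most
$n$ operations have been invoked. Nothing is assumed about hashing or open
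addressing, so search trees and tries are covered as well.

This bound is one end of a trade-off. Once
$S/P\ge2^{\sqrt{\log P\log\log P}}$, the trade-off is tight, and the optimal
time is $\Theta(1+\log P/\log(S/P))$. A second theorem treats large universes.
It shows that a time bound independent of $P$ requires $S\ge U^{\Omega(1)}$ for
large $P$, and that sufficiently many keys force $\Omega(\log P)$ steps.

All bounds concern the worst case of a single operation. For a randomized table
that is always correct, they hold for every fixed outcome of the coins. They
therefore limit the number of steps it can guarantee, but not its expected or
amortized cost.

\subsubsection*{Comparison with earlier work}

The sequential lower bounds depend on the word size. With our unbounded cells,
a sequential table fits in one cell and takes constant time, so the cost we
find is caused by concurrency.

Jayanti's $\Omega(\log P)$ bound \cite{Jay} applies to objects, such as queues,
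in which one response can reveal that all processes have acted. Perturbation
arguments \cite{AACH} give bounds for counters and max registers. These time
bounds hold for any amount of memory, so they cannot extend to an object that
has a one-step implementation in $U$ cells. Hendler and Shavit \cite{HS} prove a
$\sqrt P$ bound for hash tables, but it counts stalls due to memory contention,
which are free here. We know of no published super-constant bound on the steps
of a hash table with unbounded cells.

Several ingredients of our proof are borrowed. Keeping processes invisible, and
erasing those that would be seen, is the method of the lower bounds for mutual
exclusion \cite{AK,Cyp}. The ordering of conditional steps within a round is as
in \cite{Jay}. Chan, Giakkoupis and Woelfel \cite{CGW} maintain an execution
for every subset of the invisible processes, and hide a step by exchanging it
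for steps of other processes. Retaining only the keys that visit a small set of
cells is known as cell sampling \cite{PTW}, and is applied to dictionaries in
\cite{Sun,YZ}.

Our contribution is an adversary that leaves open both which processes take
part and which keys they insert. It maintains weights on these choices, so that
cell sampling does not exhaust the processes it needs for hiding later steps.

\subsubsection*{Overview of the paper}

Section \ref{interface} fixes the interface and the machine. Section
\ref{adversary} describes the moves of the adversary. The lower bounds are
stated and proved in Section \ref{lower}, and the upper bounds in Section
\ref{upper}. Section \ref{conclusions} lists what remains open.

\section{The interface}\label{interface}

The keys, called addresses in \cite{GGH}, are $0,\dots,U-1$. A \emph{table} is
a partial function from keys to values, initially empty. The operation
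\op{insert} stores a value at an absent key and succeeds; if the key is
present, it fails. The operations \op{find}, \op{delete} and \op{assign} look
up, remove and overwrite a value. Implementations must be linearizable
\cite{HW}. For the lower bounds we fix one value for each key $x$ and write
$\op{insert}(x)$.

There are $P\ge2$ deterministic asynchronous processes. They have identifiers
and unlimited private memory, and may run different programs. A shared cell
holds an arbitrary integer. A \emph{step} applies one of the following
instructions to one cell.
\begin{itemize}
\item \op{read} returns the contents.
\item $\op{write}(v)$ stores $v$ and returns nothing.
\item $\op{cas}(u,v)$ returns the contents, and stores $v$ if the contents
equal $u$.
\item \op{inc} and \op{dec} add $1$ and $-1$, and return nothing.
\end{itemize}
Test-and-set is a special case of \op{cas}. Private computation is free.

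A \emph{burst} is a finite execution from the initial state in which every
process invokes at most one operation, and all operations are insertions. They
need not complete. The \emph{time} $T$ of an implementation is the supremum of
the number of steps of one insertion in a burst. Its \emph{space} $S$ is the
number of cells that are accessed in at least one burst. Thus $S$ is at most
the size of the memory region reserved for the first $P$ insertions. As in the
sequential results, a memory allocator counts as part of the implementation.

\section{The adversary}\label{adversary}

The adversary works in rounds. It maintains a family of bursts in which certain
insertions have noticed nothing of each other.

\subsection{Fronts}

We write $(p,x)$ for the invocation of $\op{insert}(x)$ by process $p$. A
\emph{front of depth $r$} consists of the following data.
\begin{itemize}
\item A set $A$ of invocations, the \emph{candidates}. A process may have many
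candidates. It is \emph{live} if it has at least one.
\item A set $F$ of \emph{frozen} invocations, by distinct processes that are
not live.
\item Pairwise disjoint sets of cells $O_p$, one for every live $p$. We say
that $p$ \emph{owns} these cells.
\item A family of \emph{pools}. A pool is a set $\omega\subseteq A$ with an
integer \emph{capacity} $\kappa(\omega)\ge0$.
\item Memory contents $M$ and, for every candidate $a=(p,x)$, a private state
$s_a$ of $p$ and contents $M_a$ for the cells of $O_p$.
\end{itemize}
A set $Z\subseteq A$ is \emph{admissible} if its members have distinct
processes and $|Z\cap\omega|\le\kappa(\omega)$ for every pool $\omega$. For
every admissible $Z$ we require a burst $E(Z)$ with the following properties.
\begin{itemize}
\item[\op{Fr1}:] The invocations in $E(Z)$ are those of $F\cup Z$.
\item[\op{Fr2}:] Every $a\in Z$ ends in state $s_a$. It has either returned or
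taken $r$ steps.
\item[\op{Fr3}:] The final memory agrees with $M_a$ on $O_p$ for every
$a=(p,x)\in Z$, and with $M$ on all other cells.
\end{itemize}
The state $s_a$ includes the response if $a$ has returned. Since it does not
depend on $Z$, no candidate can tell which other candidates are present.

The \emph{initial front} has depth $0$. Its candidates are all $PU$
invocations, and it has no frozen invocations, owned cells or pools.

Discarding candidates from a front leaves a front. When we do so, we drop the
pools that become empty and the sets $O_p$ of processes that are no longer
live.

\begin{lemma}\label{end}
Let a front of depth $t$ have an admissible pair $\{(p,x),(q,x)\}$ with
$p\ne q$, where $x$ is not the key of a frozen invocation. Then $T>t$.
\end{lemma}

\begin{proof}
Call the two candidates $a$ and $b$, and suppose both have returned. In
$E(\{a\})$, no other operation has key $x$, so $s_a$ records success. The same
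holds for $s_b$. Then $E(\{a,b\})$ has two successful insertions of $x$ and no
deletion, which is not linearizable. So one of the two has taken $t$ steps and
needs another.
\end{proof}

\subsection{Aligning a front}

We divide the candidates into six \emph{kinds}. A candidate $a=(p,x)$ is
\emph{private} if it has returned, or if its next step from $s_a$ is on a cell
of $O_p$. Otherwise, the cell $c$ of its next step is its \emph{target}. It is
then \emph{quiet} if that step is a \op{read}, or a \op{cas} that would leave
the value $M(c)$ unchanged. The remaining kinds are named after the
instruction: \op{write}, \op{cas}, \op{inc} and \op{dec}. A candidate of kind
\op{cas} thus expects $M(c)$ and tries to store a different value.

A front is \emph{aligned} if all its candidates have the same kind and no live
process owns a target.

\begin{lemma}\label{align}
For every probability distribution on the candidates of a front, there is a set
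of candidates of probability at least $1/24$ that forms an aligned front.
Membership in this set depends only on a candidate's process, kind and target.
\end{lemma}

\begin{proof}
Keep the most probable kind. If it is the private kind, we are done. Otherwise,
mark every live process independently with probability $1/2$. Keep a candidate
if its process is marked and no marked process owns its target. The target has
at most one owner, and this owner is another process. So every candidate of the
chosen kind is kept with probability at least $1/4$. Some marking does as well
as the average.
\end{proof}

\subsection{Advancing a front}

An aligned front of the private kind is advanced to depth $r+1$ by letting
every member of $Z$ that has not returned take its step. Only $s_a$ and $M_a$
change.

For the other kinds, we freeze some candidates and use their steps to hide the
steps of the rest. Such candidates are called \emph{guards}.

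\begin{lemma}\label{advance}
Consider an aligned front of depth $r$ that is not of the private kind. Let $G$
be admissible, and let $A'\subseteq A$ have no process in common with $G$. For
a cell $c$, let $G_c$ be the set of members of $G$ with target $c$, and let
$k_c$ be the number of processes that have a candidate in $A'$ with target $c$.
Assume that $k_c\le1$ whenever $G_c$ is empty.

Then there is a front of depth $r+1$ with candidates $A'$ and frozen
invocations $F\cup G$. Its pools are:
\begin{itemize}
\item the nonempty sets $\omega\cap A'$, for old pools $\omega$, with capacity
$\kappa(\omega)-|G\cap\omega|$;
\item if the kind is \op{inc} or \op{dec}, for every $c$ with $0<|G_c|<k_c$,
the set of members of $A'$ with target $c$, with capacity $|G_c|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Z\subseteq A'$ be admissible for the new pools. Then $Z\cup G$ is
admissible in the old front, and we extend $E(Z\cup G)$. For every guard
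$a=(p,x)\in G$, we replace $M$ by $M_a$ on $O_p$. By alignment, this concerns
no target, and every target $c$ holds $M(c)$ at the end of $E(Z\cup G)$.

We treat the targets of $A'\cup G$ one by one. Let $Z_c$ be the set of members
of $Z$ with target $c$.

If $G_c$ is empty, only one process $p$ has candidates in $A'$ with target $c$.
We add $c$ to $O_p$, and the member of $Z_c$, if any, takes its step. For a
candidate $a$ of $p$, we define $M_a(c)$ as the value left by its step if its
target is $c$, and as $M(c)$ otherwise.

If $G_c$ is nonempty, we distinguish the following cases. All fixed guards and
orders are chosen independently of $Z$.
\begin{enumerate}
\item \emph{Quiet.} The members of $Z_c$ take their steps and obtain $M(c)$.
\item \op{write}. The members of $Z_c$ write, and then a fixed guard from $G_c$
writes.
\item \op{cas}. A fixed guard from $G_c$ goes first and stores some
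$v\ne M(c)$. Then the members of $Z_c$ all fail and obtain $v$.
\item \op{inc} or \op{dec}, with $k_c\le|G_c|$. Give each of the $k_c$
processes its own guard from $G_c$, and visit the processes in a fixed order.
If a process has a member in $Z_c$, that member steps. Otherwise its guard
steps.
\item \op{inc} or \op{dec}, with $k_c>|G_c|$. The new pool ensures
$|Z_c|\le|G_c|$. The members of $Z_c$ step, and so do $|G_c|-|Z_c|$ guards from
$G_c$.
\end{enumerate}
In each case the final value of $c$ is independent of $Z$, and we take it as
the new $M(c)$. The result that a member of $Z$ obtains is also independent of
$Z$, and determines its new state. This establishes \op{Fr1}--\op{Fr3}.
\end{proof}

\section{Lower bounds}\label{lower}

\textbf{Notational conventions.} Logarithms have base $2$. We put
\[
\sigma=\max\{2,\,S/P\},\qquad L=\log\min\{P,\,U/P\}.
\]
We identify a process with the set of its candidates. So, for a distribution
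$\mu$ on the candidates, $\mu(p)$ is the total weight of process $p$, and
$\mu(p\mid D)$ is its share of a set $D$.

\subsection{Main properties}

Both theorems apply to every deterministic linearizable implementation in the
model of Section \ref{interface}. The implied constants are absolute.

\begin{theorem}\label{main}
If $P\ge4$ and $U\ge4P$, then
\[
T=\Omega\Bigl(\min\Bigl\{\frac{L}{\log\sigma},\ \sqrt{\frac{L}{\log L}}\Bigr\}\Bigr).
\]
If the implementation uses neither \op{inc} nor \op{dec}, then
$T=\Omega(\min\{L/\log\sigma,\ \sqrt L\})$.
\end{theorem}

\begin{theorem}\label{long}
Let $t\ge0$ be an integer. If $P\ge2\cdot72^t$ and $U\ge(6S)^{4\cdot72^t}$,
then $T>t$.
\end{theorem}

\subsection{Intuitive proof}

We start with $PU$ candidates, and Lemma \ref{end} applies as long as more than
$U+P^2$ remain. So we can afford to lose a factor of about $2^L$.

Suppose that about $N$ processes are live. A cell that is wanted by many of
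them needs a guard, and we can spare only a fraction of the $N$ processes as
guards. We therefore guard a sample of about $N$ of the $S$ cells, and discard
the candidates that go elsewhere. This costs a factor of about $S/N$ in
candidates. It costs only a constant factor $C$ in live processes, because a
process typically retains those of its keys that lead into the sample. After
$t$ rounds the total loss is about $\sigma^tC^{t^2/2}$, which explains both
terms of Theorem \ref{main}.

Counters are harder, since an increment cannot be overwritten or made to fail.
A guard must be ready to perform it when the candidate is absent. The guards of
later rounds have themselves passed through earlier counters, and so they use
up the capacities of earlier pools. Sampling may moreover concentrate the
survivors in a few pools. We control this with weights.

\subsection{One round}

An \emph{$(N,W,g)$-weighting} of a front is a probability distribution $\mu$,
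positive on all candidates, that satisfies the following invariants.
\begin{itemize}
\item[\op{We1}:] $\mu(p)\le1/N$ for every process $p$.
\item[\op{We2}:] $\mu(a)\le1/W$ for every candidate $a$.
\item[\op{We3}:] $\kappa(\omega)\ge N\mu(\omega)+g$ for every pool $\omega$.
\end{itemize}
Here $N$ and $W$ are positive reals. The invariants are preserved when a
parameter is decreased. Conditioning on a set of weight at least $\delta$ gives
a $(\delta N,\delta W,g)$-weighting of the front restricted to that set.

\begin{lemma}\label{round}
Let $C=2^{34}$. Let a front of depth $r$ have an $(N,W,g)$-weighting, where
$N\le S$ and $g\ge8$ is an even integer. Assume that every candidate lies in
fewer than $j$ pools, where $j\ge1$. Then some front of depth $r+1$ has a
weighting with parameters
\[
\Bigl(\frac{N}{Cj},\ \ \frac{WN}{Cjg^2S},\ \ \frac g8\Bigr).
\]
Each of its candidates is an old candidate and lies in at most one additional
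pool. No pool is added if the implementation uses neither \op{inc} nor
\op{dec}.
\end{lemma}

\begin{proof}
By Lemma \ref{align}, we pass to an aligned front with an $(n,w,g)$-weighting
$\mu$, where $n=N/24$ and $w=W/24$. If its kind is private, we advance it and
are done. Otherwise, put
\[
\eps=1/50,\qquad B=\eps n/j .
\]

\medskip\noindent\emph{Units.}
Let $D_c$ be the set of candidates with target $c$. In every nonempty $D_c$ we
choose disjoint subsets, called \emph{units}, by the first of the following
rules that applies. Every unit $u$ receives an integer $\gamma_u$ with
$1\le\gamma_u\le g/2$. Except under rule (a), it also receives a \emph{source}
$R_u$, from which its guards will be drawn.
\begin{itemize}
\item[(a)] If some process $p$ has $\mu(p\mid D_c)\ge\eps$, choose one such
$p$. The only unit is $p\cap D_c$, with $\gamma_u=1$.
\item[(b)] If the kind is not \op{inc} or \op{dec}, the only unit is $D_c$,
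with $\gamma_u=1$ and $R_u=D_c$.
\item[(c)] If the processes $p$ with $\mu(p\mid D_c)\ge\eps/g$ together carry
at least half the weight of $D_c$, each of them gives a unit $p\cap D_c$, with
$\gamma_u=1$ and $R_u=D_c$.
\item[(d)] Otherwise, the candidates in $D_c$ of the processes with
$\mu(p\mid D_c)<\eps/g$ form a single unit $u$, with $\gamma_u=g/2$ and
$R_u=u$.
\end{itemize}
For every unit with a source, every process $p$, and every set $e$ of
candidates, we have
\begin{equation}\label{source}
\mu(p\mid R_u)\le\eps/\gamma_u,
\qquad
\sum_u\mu(u)\,\mu(e\mid R_u)\le\mu(e).
\end{equation}
Under (b) and (c), the first inequality holds because (a) does not apply. Under
(d), it holds because $u$ has at least half the weight of $D_c$. The second
inequality holds because the units of a cell $c$ are disjoint subsets of their
common source, and so contribute at most $\mu(e\cap D_c)$.

There are at most $gS/\eps$ units, of total weight at least $\eps$. From now on
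we ignore the units of weight below $\eps^2/(2gS)$. The others have total
weight at least $\eps/2$.

\medskip\noindent\emph{Sampling.}
For a unit $u$, put
\[
\lambda_u=\max\{\gamma_u,\,B\mu(u)\},\qquad \rho_u=B\mu(u)/\lambda_u\le1 .
\]
Select every unit $u$ independently with probability $\rho_u$. A selected unit
with a source makes $\lceil\lambda_u\rceil\le2\lambda_u$ independent
\emph{draws} from the distribution $\mu(\,\cdot\mid R_u)$. Let $Y(e)$ be the
total number of draws that fall in a set $e$.

Define $\nu(a)=\mu(a)/\rho_u$ if $a$ lies in a selected unit $u$, and
$\nu(a)=0$ otherwise. A selected unit then has $\nu(u)=\lambda_u/B$. The
definitions and (\ref{source}) give
\begin{equation}\label{mean}
\mathbf E\,Y(e)\le2B\mu(e),\qquad \mathbf E\,\nu(e)\le\mu(e).
\end{equation}

Now fix a unit $u$ and condition on its selection. If $\rho_u=1$, this changes
nothing. If $\rho_u<1$, we call $u$ \emph{small}. It then makes at most
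$\gamma_u$ draws and has $\nu(u)=\gamma_u/B$. Let $Y^*$ and $\nu^*$ be $Y$ and
$\nu$ with the contribution of $u$ omitted if $u$ is small. By independence,
(\ref{mean}) holds for $Y^*$ and $\nu^*$ under the conditioning. It still holds
if we also condition on the outcome of one draw of $u$ and omit that draw from
$Y^*$. In all cases $Y(e)\le g/2+Y^*(e)$.

\medskip\noindent\emph{Clear draws.}
A candidate is \emph{clear} if no draw has the same process, and every pool
$\omega$ that contains it satisfies
\begin{equation}\label{load}
Y(\omega)\le g/2+n\mu(\omega)/2 .
\end{equation}
A draw is clear if no \emph{other} draw has the same process, and every pool
that contains it satisfies (\ref{load}).

Consider a fixed candidate of $u$, or a fixed draw of $u$ with a given outcome.
By (\ref{mean}) and \op{We1}, a draw counted in $Y^*$ has the same process with
probability at most $2B/n\le2\eps$. If $u$ is small, its own draws add at most
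$\eps$, by (\ref{source}). By Markov's inequality, (\ref{load}) fails for a
given pool with probability at most $4B/n=4\eps/j$. So the candidate or draw
fails to be clear with probability at most $7\eps$.

\medskip\noindent\emph{Good candidates.}
A candidate $a=(p,x)$ of a selected unit $u$ is \emph{good} if
\begin{enumerate}
\item $a$ is clear;
\item at least half of the draws of $u$, if it makes any, are clear;
\item $\nu(p)\le2/B$;
\item $\nu(\omega)\le g/(2B)+j\mu(\omega)/\eps$ for every pool $\omega$ that
contains $a$.
\end{enumerate}
We bound the failure probabilities, given that $u$ is selected. Condition 1
fails with probability at most $7\eps$. Condition 2 fails with probability at
most $14\eps$, by Markov's inequality.

For condition 3, a small unit $u$ contributes $\gamma_u\mu(p\mid u)/B$ to
$\nu(p)$. This is at most $1/B$, trivially if $\gamma_u=1$, and by
(\ref{source}) under rule (d). Moreover, $\nu^*(p)>1/B$ has probability at most
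$B/n\le\eps$.

For condition 4, a small unit contributes at most $g/(2B)$ to $\nu(\omega)$.
The event $\nu^*(\omega)>j\mu(\omega)/\eps$ has probability at most $\eps/j$
for each pool, and hence at most $\eps$ for the pools of $a$ together.

The sum of these probabilities is $23\eps<1/2$. Therefore the set $A'$ of good
candidates satisfies
\[
\mathbf E\,\nu(A')\ \ge\ \sum_u\rho_u\cdot\frac{\mu(u)}{\rho_u}\cdot\frac12
\ \ge\ \frac\eps4 .
\]
Fix an outcome with $\nu(A')\ge\eps/4$, and let $G$ be the set of clear draws.

\medskip\noindent\emph{The new front.}
The members of $G$ have distinct processes, and they respect the capacities by
(\ref{load}) and \op{We3}. So $G$ is admissible. By condition 1, it has no
process in common with $A'$. A cell treated by rule (a) has $k_c\le1$. Every
other target of $A'$ has a guard, by condition 2. So Lemma \ref{advance}
applies.

Under rule (c), every process counted in $k_c$ has its own unit, and hence its
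own clear draw. This gives $k_c\le|G_c|$. New pools therefore arise only under
rule (d).

\medskip\noindent\emph{The new weighting.}
Put $\mu'=\nu/\nu(A')$ on $A'$, and $N'=\eps B/16$. Then $\mu'\le4\nu/\eps$, so
that
\begin{equation}\label{new}
N'\mu'(e)\le B\nu(e)/4\qquad\text{for all }e\subseteq A'.
\end{equation}
Condition 3 and (\ref{new}) give \op{We1} for $N'$.

For \op{We3}, consider first an old pool $\omega$ that meets $A'$. By
(\ref{load}), its remaining capacity is at least $g/2+n\mu(\omega)/2$. By
condition 4 and (\ref{new}),
\[
N'\mu'(\omega\cap A')\le g/8+n\mu(\omega)/4 .
\]
The difference is at least $g/8$. A new pool is contained in a unit $u$ of rule
(d). Its capacity is at least $\lambda_u/2$ by condition 2, whereas
$N'\mu'(u\cap A')\le\lambda_u/4$. The difference is at least
$\lambda_u/4\ge g/8$.

For \op{We2}, every unit that was not ignored has
\[
\rho_u=\min\{1,\,B\mu(u)/\gamma_u\}\ \ge\ \frac{\eps^2B}{g^2S},
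\]
since $B\le S$. Hence
\[
\mu'(a)\ \le\ \frac{4g^2S}{\eps^3Bw}
\ =\ \frac{4\cdot24^2}{\eps^4}\cdot\frac{jg^2S}{WN}
\ \le\ \frac{Cjg^2S}{WN}.
\]
Finally, $N'=\eps^2N/(384j)\ge N/(Cj)$.
\end{proof}

\subsection{The trade-off}\label{trade}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that $S$ and $T$ are finite. Lemma \ref{round} uses $S$ only as
an upper bound on the number of cells, so we may replace $S$ by $\sigma P$. Put
$t=T$. Lemma \ref{end}, applied to the initial front, gives $t\ge1$.

The uniform distribution is a $(P,PU,g)$-weighting of the initial front, for
every $g$. Apply Lemma \ref{round} for $r=0,\dots,t-1$, with $j=t$ and
$g=g_r=2\cdot8^{t-r}$. At depth $r$ the first parameter is $P/(Ct)^r$. At depth
$t$, all capacities are at least $2$ by \op{We3}. By \op{We2}, there are at
least $PU/\Lambda$ candidates, where
\[
\Lambda=\prod_{r=0}^{t-1}\sigma\,g_r^2\,(Ct)^{r+1},
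\qquad\text{so that}\qquad
\log\Lambda=t\log\sigma+O(t^2\log2t).
\]
Without \op{inc} and \op{dec} there are no pools, and \op{We3} is vacuous. We
can then take $j=1$ and $g=8$ in every round, and obtain
$\log\Lambda=t\log\sigma+O(t^2)$.

Suppose that $\Lambda<2^{L-1}$. Since $PU/2^L=\max\{U,P^2\}$, there are more
than $U+P^2$ candidates. At most $P$ keys occur in $F$, and at most $P^2$
candidates have such a key. Two of the other candidates therefore have the same
key. They belong to different processes and form an admissible pair. Lemma
\ref{end} gives $T>t$, a contradiction.

Hence $\log\Lambda\ge L-1\ge L/2$. So either $T\log\sigma=\Omega(L)$ or
$T^2\log2T=\Omega(L)$. Without counters, the second alternative is
$T^2=\Omega(L)$.
\end{proof}

\subsection{Large universes}

With enough keys, the pigeonhole principle can replace the sampling.

\begin{proof}[Proof of Theorem \ref{long}]
Put $n_r=2\cdot72^{t-r}$. For $r\le t$, we construct a front of depth $r$
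without pools whose candidates form a product $I_r\times X_r$ of $n_r$
processes and a set of keys. We start with any $n_0$ processes and all keys.

Let $r<t$. Every key of $X_r$ determines a kind and a target, if any, for each
process of $I_r$. There are at most $(6S)^{n_r}$ possibilities. Let $X_{r+1}$
consist of the keys with the most frequent one. Lemma \ref{align}, with the
uniform distribution, now leaves at least $n_r/24$ processes, each with all
keys of $X_{r+1}$.

If the kind is private, we advance directly. Otherwise, consider a cell that is
the target of $k$ processes. If $k=1$, it gets no guard. If $k\ge2$, we make
$\lceil k/2\rceil$ of these processes guards, with arbitrary keys of $X_{r+1}$.
At least a third of the processes remain, and Lemma \ref{advance} creates no
pools. In either case we keep $n_{r+1}$ processes.

Since $\sum_rn_r\le3\cdot72^t$, we end with
$|X_t|\ge(6S)^{72^t}>n_0\ge|F|$. So the two processes of $I_t$ share a key that
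does not occur in $F$, and Lemma \ref{end} applies.
\end{proof}

\subsection{Two variations}

\emph{Counters that return their value.} Only case 5 of Lemma \ref{advance}
uses that \op{inc} and \op{dec} return nothing. In case 4, every candidate
steps at a fixed position, and so meets a fixed value. Theorem \ref{long}
therefore holds unchanged with fetch-and-increment and fetch-and-decrement.

The first bound of Theorem \ref{main} holds if these instructions are available
on $J$ fixed cells, with $\sigma$ replaced by $\max\{\sigma,J\}$. Indeed, at
those cells we replace rules (c) and (d) by rule (c) with a unit for
\emph{every} process. This adds at most $PJ\le\sigma P$ units. It then suffices
to halve the weight below which units are ignored, and to double $C$.

\medskip\noindent
\emph{Updates without a response.} Define bursts, $T$ and $S$ with \op{assign}
in place of \op{insert}. Theorem \ref{main} then holds for \op{assign},
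provided that a \op{find} running alone after a burst takes at most
$\sqrt P-1$ steps. So even very slow lookups do not make fast updates possible.

To see this, note that only Lemma \ref{end} uses the meaning of the operation.
Suppose $\Lambda<2^{L/2-1}$ in Section \ref{trade}. Then there are more than
$U\sqrt P+P^2$ candidates, so more than $\sqrt P$ processes share a key $x$
that does not occur in $F$. Let one of them run $\op{find}(x)$ alone after
$E(\emptyset)$. It reports that $x$ is absent. Since the owned sets are
disjoint, it accesses no cell of $O_p$ for some other of these processes $p$.
By \op{Fr3}, it gives the same answer after $E(\{(p,x)\})$. Thus $(p,x)$ has
not returned, and $T>t$. This contradiction gives $\log\Lambda\ge L/2-1$, and
the bounds follow as before.

\section{Upper bounds}\label{upper}

The matching algorithm is the digital search tree of Coffman and Eve \cite{CE},
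with links installed by \op{cas}. We include it to show that the trade-off is
tight. It does not reclaim the nodes of deleted keys.

\begin{theorem}\label{tree}
For every integer $b\ge2$ and every $U\ge P$, there is a deterministic
linearizable implementation of \op{find}, \op{insert} and \op{delete} from
\op{read}, \op{write} and \op{cas}, with $S\le(b+3)P$, in which every operation
takes $O(1+\log(U/P)/\log b)$ steps. A cell holds one key, value or pointer.
\end{theorem}

\begin{proof}
There is an array \texttt{root} of $P$ pointers. A node has a key, a value and
$b$ child pointers. All pointers and values are initially \textbf{null}. Every
process has its own supply of nodes, of which the first unused one is called
\op{spare}.
\begin{tabbing}
MM\=MM\=MM\=MM\=\kill
\>\textbf{proc} $\op{locate}(x,\op{create})=$\\
\>\>$c:=$ the cell $\texttt{root}[x\bmod P]$ ;\quad $y:=\lfloor x/P\rfloor$ ;\\
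\>\>\textbf{loop}\\
\>\>\>$h:=\op{read}(c)$ ;\\
\>\>\>\textbf{if} $h=\textbf{null}$ \textbf{then}\\
\>\>\>\>\textbf{if} $\neg\op{create}$ \textbf{then return null end} ;\\
\>\>\>\>$\op{spare}.\texttt{key}:=x$ ;\quad
 apply $\op{cas}(\textbf{null},\op{spare})$ to $c$ ;\\
\>\>\>\>$h:=\op{read}(c)$ \textbf{end} ;\\
\>\>\>\textbf{if} $h.\texttt{key}=x$ \textbf{then return} $h$ \textbf{end} ;\\
\>\>\>$c:=$ the cell $h.\texttt{child}[y\bmod b]$ ;\quad
 $y:=\lfloor y/b\rfloor$\\
\>\>\textbf{end}.
\end{tabbing}
Installed pointers and their keys never change. All calls for $x$ therefore
follow the same path, and those that return a node return the same node. A node
at depth $i$ on this path has a key that agrees with $x$ modulo $P$ and in the
lowest $i$ digits of the quotient. At depth
$\lceil\log_b\lceil U/P\rceil\rceil$, this key must be $x$, which gives the
time bound. A call installs at most one node, so bursts access only the root
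array and the first node of every process.

Only \op{insert} calls \op{locate} with \op{create} true. If a call returns
\textbf{null}, the key was absent at its last read, and the operation is
linearized there. Otherwise the operation works on the value cell of the node.
A \op{find} reads it. An \op{insert} of a value $v$ applies
$\op{cas}(\textbf{null},v)$. A \op{delete} reads the value $v$ and, if
$v\ne\textbf{null}$, applies $\op{cas}(v,\textbf{null})$.

Each of these is linearized at its last step, except for a \op{delete} whose
\op{cas} fails. A non-null value can only change to \textbf{null}, so the cell
was \textbf{null} at some moment during that operation. The operation reports
failure and is linearized at that moment.
\end{proof}

\begin{corollary}
Fix $c>1$ and let $U=\lceil P^c\rceil$. In the model of Section
\ref{interface}, the least time achievable in space $S$ is
\[
\Theta\Bigl(1+\frac{\log P}{\log(S/P)}\Bigr)
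\qquad\text{if } S\ge P\cdot2^{\sqrt{\log P\log\log P}}.
\]
If $5P\le S=O(P)$, it lies between $\Omega(\sqrt{\log P/\log\log P})$ and
$O(\log P)$. Without counters, both statements hold with the factor
$\log\log P$ removed.
\end{corollary}

\begin{proof}
We have $L=\Theta(\log P)$. Combine Theorem \ref{main} with Theorem \ref{tree}
for $b=\lfloor S/P\rfloor-3$.
\end{proof}

Theorem \ref{long} is tight for large universes. By combining operations along
a binary tree over the processes, every object can be implemented with
$O(\log P)$ steps per operation in $O(P)$ cells of unbounded size
\cite{ADT,Jay}. Once $U\ge(6S)^{2P}$, Theorem \ref{long} gives
$T=\Omega(\log P)$. A table is then as expensive as the most general object,
although operations on different keys commute.

\section{Conclusions}\label{conclusions}

With reads, writes, compare-and-swap and counters that return no value, a
deterministic wait-free table in $O(n+P)$ cells cannot approach the worst-case
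time of a sequential table. The obstruction already appears during the first
$P$ insertions, without any deletion. Enlarging the table does help. For
polynomial universes and $S/P\ge2^{\sqrt{\log P\log\log P}}$, however, no method
uses the extra memory asymptotically better than a search tree of higher
degree.

We have not closed the gap between roughly $\sqrt{\log P}$ and $\log P$ in
linear space. Our adversary loses a constant fraction of its processes in every
round, and so can guard an ever smaller part of the memory. We also do not know
whether Theorem \ref{main} survives when every cell supports fetch-and-add or
swap. Finally, it remains open whether a comparable bound holds for the
amortized cost of lock-free tables, or for the expected cost of randomized
tables against an adversary that sees the memory.

\end{document}
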